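# Generic divergence of conjugate gradient methods in the Lipschitz norm for quadratic multiple integrals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study algorithms built from the metric gradient of the norm $\operatorname{ess\,sup}|\nabla h|$, which defines weak minima in the calculus of variations. Take any coercive quadratic integral with continuous coefficients on a bounded Lipschitz domain of dimension at least two. Apply steepest descent or the Polak–Ribière, Daniel or Fletcher–Reeves algorithm in the form given by Stein (Nonlinear Anal. 63 (2005) e2621–e2628). For a residual set of $C^1$ initial errors, the initial error and the successive metric gradients, once normalized, are isometrically the unit vector basis of $\ell^1$. Thus no linear combination of the metric gradients reduces the initial error. For steepest descent the norm of the error tends to infinity, although the integral tends to its minimum. In dimension one, steepest descent and damped conjugate gradient algorithms, with a simple rule for ties, converge locally in norm to every $C^1$ weak minimum with coercive second variation.

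*Keywords:* Conjugate gradient methods; Metric gradient; Weak minima; Laminates; Baire category

## 1. Introduction

The conjugate gradient method of Hestenes and Stiefel [9] dates from 1952. Between 1964 and 1969, Fletcher and Reeves [7], Daniel (see [3]), and Polak and Ribière [14] adapted it to nonquadratic functions. In 1972, Golomb and Tapia [8] defined the metric gradient in a normed space, and descent methods using it were studied by Byrd and Tapia [1] and by Penot [13]. In 2005, Stein [15] formed conjugate gradient algorithms from the metric gradient and proposed them as direct methods for variational problems, in the norm belonging to weak extrema. Recently, Deckelnick, Herbert and Hinze [4,5] have used steepest descent in the Lipschitz norm for shape optimization. On a fixed mesh they show that the derivative tends to zero, and that a subsequence converges under an additional bound on the iterates.

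Stein's convergence theorem requires $m\|h\|^2\le \mathrm d^2F(y)(h,h)\le M\|h\|^2$. This makes the norm equivalent to a Hilbert norm, so the theorem does not reach the proposed application. We ask whether the algorithms converge in the Lipschitz norm when started near a weak minimum. We know of no earlier answer, even for the Dirichlet integral.

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let
$$F(y)=\int_\Omega L(x,y,\nabla y)\,dx .$$
Let $X$ consist of the real Lipschitz functions vanishing on $\partial\Omega$, with
$$\|h\|=\operatorname*{ess\,sup}_\Omega|\nabla h|,$$
where $|\cdot|$ is Euclidean. All results refer to this particular norm. Put $Y=X\cap C^1(\overline\Omega)$ and $H=H^1_0(\Omega)$, with $|h|_H=\|\nabla h\|_{L^2}$. We minimize $F$ on $y^*+X$, where $y^*$ is a weak minimum with coercive second variation $Q$.

Our main result, Theorem 5.2, concerns quadratic $F$ and $d\ge2$. For a residual set of errors $y_0-y^*\in Y$, the normalized metric gradients $\varphi_j$ generated by the algorithm satisfy
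$$\Big\|y_0-y^*+\sum_{j=0}^N t_j\varphi_j\Big\|=\|y_0-y^*\|+\sum_{j=0}^N|t_j| \tag{1}$$
for all $N$ and all real $t_j$. In particular, each step of steepest descent increases the distance to the minimum by the full length of the step.

For $d=1$, Theorem 5.1 gives local convergence of steepest descent and of damped conjugate gradient algorithms for nonquadratic $F$, when directions of unit slope are used. It includes the estimate $\|y_k-y^*\|\le C\|y_0-y^*\|$. By Corollary 5.2 this estimate fails at every such minimum when $d\ge2$. We do not decide convergence of the undamped algorithms for $d=1$, nor whether (1) holds for nonquadratic $F$.

The use of laminates and Baire category comes from the theory of differential inclusions [2,12]. The multiplier $\lambda$ below is an analogue of the transport density [6]. Orienting layers so that two phases see the same field, as in Lemma 4.3, is a classical device for composites [11].

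## 2. Conjugate gradient algorithms in the Lipschitz norm

The unit ball of $X$ is weakly compact in $H$, so $\mathrm dF(y)$ attains a maximum $\gamma$ on it. We call a maximizer $\varphi$ a *steepest direction*. Then $\gamma\varphi$ is a metric gradient. Throughout, $z_k=y_k-y^*$.

1. *The algorithms of* [15]. Starting from $y_0$ and $p_{-1}=0$, repeat for $k=0,1,\dots$:

   (a) Find $\gamma_k$ and a steepest direction $\varphi_k$ at $y_k$. Stop if $\gamma_k=0$.

   (b) Put $p_k=-\gamma_k\varphi_k+b_{k-1}p_{k-1}$.

   (c) Put $y_{k+1}=y_k+a_kp_k$, where $a_k$ is the least positive local minimizer of $a\mapsto F(y_k+ap_k)$.

   The Polak–Ribière, Daniel and Fletcher–Reeves values of $b_k$ are, respectively,
$$\frac{\gamma_{k+1}(\mathrm dF(y_{k+1})-\mathrm dF(y_k))\varphi_{k+1}}{\gamma_k^2},\qquad
\frac{\gamma_{k+1}\,\mathrm d^2F(y_{k+1})(p_k,\varphi_{k+1})}{\mathrm d^2F(y_{k+1})(p_k,p_k)},\qquad
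\frac{\gamma_{k+1}^2}{\gamma_k^2}.$$

2. *Damped algorithms.* Fix $0\le\theta<1/2$, and truncate one of these values so that $|b_k|\le\theta\gamma_{k+1}/\gamma_k$. Steepest descent is the case $\theta=0$. With $q_k=-p_k/\gamma_k$ and $t_k=a_k\gamma_k$, induction gives
$$y_{k+1}=y_k-t_kq_k,\qquad \mathrm dF(y_k)q_k=\gamma_k,\qquad \|q_k-\varphi_k\|\le D:=\frac{\theta}{1-\theta}<1. \tag{2}$$

3. *Gram algorithms*, for quadratic $F$. These use step (a) and then put
$$z_{k+1}=z_0-\sum_{j\le k}c_{kj}\varphi_j, \tag{3}$$
where the $c_{kj}$ are functions of the Gram matrix of $z_0,\varphi_0,\dots,\varphi_k$ with respect to $Q$. Their domain $\mathcal G_k$ is defined recursively. It consists of the Gram matrices of vectors $z_0,\varphi_0,\dots,\varphi_k$, in any inner product space, for which (3) gives $\langle z_j,\varphi_j\rangle>0$ for all $j\le k$. We require that the $c_{kj}$ be continuous on $\mathcal G_k$, that they be independent of the entry $\langle z_0,z_0\rangle$, and that $c_{kk}>0$.

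For quadratic $F$, the algorithms in 1 and 2 are Gram algorithms. Indeed, the line search gives $\langle z_k,p_k\rangle=-\gamma_k^2$. Hence $p_k\ne0$, $a_k=\gamma_k^2/\langle p_k,p_k\rangle$ and $c_{kk}=a_k\gamma_k>0$, and no formula involves $\langle z_0,z_0\rangle$. The class also contains methods with prescribed positive steps and momentum, and minimization over the span of all previous metric gradients.

A *run* of an algorithm is the result of any choice of steepest directions.

## 3. Assumptions

The integrand $L(x,y,\xi)$ and its derivatives in $(y,\xi)$ up to order two are continuous on $\overline\Omega\times\mathbb R\times\mathbb R^d$. The function $y^*\in C^1(\overline\Omega)$ satisfies $\mathrm dF(y^*)=0$, and $Q=\mathrm d^2F(y^*)$ satisfies $Q(h,h)\ge2m|h|_H^2$ for some $m>0$. Thus
$$Q(h,\tilde h)=\int_\Omega A(x)\nabla h\cdot\nabla\tilde h\,dx+R(h,\tilde h).$$
Here $A$ is continuous and symmetric, $A\ge2mI$ by Legendre's condition, and the lower order part $R$ is a compact bilinear form on $H$.

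As $\|y-y^*\|\to0$, the forms $\mathrm d^2F(y)$ tend to $Q$ in the norm of bilinear forms on $H$. So there are $\rho_0,M>0$ such that
$$m|h|_H^2\le \mathrm d^2F(y)(h,h)\le M|h|_H^2,\qquad L_{\xi\xi}(x,y,\nabla y)\ge mI \tag{4}$$
whenever $\|y-y^*\|\le\rho_0$. We call $F$ *quadratic* if $F(y^*+z)=F(y^*)+\frac12Q(z,z)$.

## 4. Preliminaries

In this section $d\ge2$, $F$ is quadratic, and a Gram algorithm is fixed. We first construct a run among idealized functions that oscillate on infinitely separated scales. At each step we arrange a set on which the first variation is indifferent to the next direction. An arbitrarily small change of the starting point then prescribes that direction on part of the set, and leaves the earlier directions unchanged. Afterwards we pass to ordinary functions.

A *laminate* with $r$ levels is the measure space $P=\Omega\times[0,1]^r$ together with measurable unit vectors $n_i(x,s_1,\dots,s_{i-1})$, $1\le i\le r$, called normals. Let $V\subset L^2(P;\mathbb R^d)$ be the closed space of fields
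$$u=\nabla h(x)+\sum_{i=1}^r\beta_i(x,s_1,\dots,s_i)\,n_i,\qquad h\in H,\quad\int_0^1\beta_i\,ds_i=0 .$$
We call $\beta_i$ the *increment* of $u$ at level $i$. The partial sums are conditional expectations of $u$. With $\alpha_i=An_i\cdot n_i$, extend $Q$ to an inner product on $V$ by
$$Q(u,\tilde u)=\int_PAu\cdot\tilde u+R(h,\tilde h)=Q(h,\tilde h)+\sum_i\int_P\alpha_i\beta_i\tilde\beta_i. \tag{5}$$
Put $K=\{u\in V:|u|\le1\text{ a.e.}\}$. Let $\chi=1$ on $[0,\frac12]$ and $\chi=-1$ on $(\frac12,1]$.

A *certificate* for $\xi\in V$ is a pair $(v,\sigma)\in K\times L^1(P;\mathbb R^d)$ such that $v$ maximizes
$$u\mapsto Q(\xi,u)-\int_P\sigma\cdot u\quad\text{on }K. \tag{6}$$
It is *rigid* at a point where $|v|=1$ and $\sigma=\lambda v$ with $\lambda>0$. It is *free* at a point where $|v|<1$ and $\sigma=0$. If it is rigid or free almost everywhere, then $v$ maximizes $Q(\xi,\cdot)$ on $K$.

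**Lemma 4.1.** *Let $(v,\sigma)$ be a certificate for $\xi$. Add a level with normal $n$, and put $\alpha=An\cdot n$. Let the scalars $\delta,\beta\in L^2$ and the vector $\tau\in L^1$ have mean zero in the new variable. If $|v+\beta n|\le1$ and $\tau\cdot n=\alpha\delta$, then $(v+\beta n,\sigma+\tau)$ is a certificate for $\xi+\delta n$.*

*Proof.* An element of the new unit ball has the form $u+\tilde\beta n$ with $u\in K$. The new functional (6) at this element equals the old one at $u$ plus $\int(\alpha\delta-\tau\cdot n)\tilde\beta$, which is zero. ∎

We use the Yosida–Hewitt theorem [16] in the following form. If $\mu$ is a bounded linear functional on $L^\infty(P;\mathbb R^d)$, there are $\sigma\in L^1$ and decreasing sets $E_j$ with $|E_j|\to0$ such that $\mu(u)=\int\sigma\cdot u$ whenever $u$ vanishes on some $E_j$.

**Lemma 4.2.** *Let $r\ge1$, and let $v$ maximize $Q(\xi,\cdot)$ on $K$. Then $\xi$ has a certificate $(v,\lambda v)$ such that $\lambda\ge0$, $\lambda=0$ where $|v|<1$, and $(A\xi-\lambda v)\cdot n_r$ is independent of $s_r$.*

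*Proof.* Extend $Q(\xi,\cdot)$ from $V\cap L^\infty$ to a functional $\mu$ on $L^\infty$ with $\|\mu\|=\mu(v)$. Take $\sigma$ and $E_j$ as above, and let $u\in L^\infty$ with $|u|\le1$.

Compare $v$ with the field equal to $v$ on $E_j$ and to $u$ elsewhere. This gives $\int_{P\setminus E_j}\sigma\cdot(u-v)\le0$. Hence $\sigma\cdot v=|\sigma|$ a.e., and $\sigma=\lambda v$ with $\lambda$ as stated.

Next compare $v$ with the field equal to $u$ on $E_j$ and to $v$ elsewhere. With $\mu_0(u)=\mu(u)-\int\sigma\cdot u$, this gives $\mu_0(u-v)+\int_{E_j}\sigma\cdot(u-v)\le0$. Letting $j\to\infty$, we find that $v$ maximizes $\mu_0$, so $(v,\sigma)$ is a certificate.

Finally, $\int\beta\,(A\xi-\sigma)\cdot n_r=0$ for every bounded $\beta$ that vanishes on $E_j$ and has mean zero in $s_r$. So $(A\xi-\sigma)\cdot n_r$ is constant in $s_r$ outside $E_j$, for every $j$. ∎

The next lemma produces the set of indifference.

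**Lemma 4.3.** *Fix a level $l<r$ whose normal $n_l$ is still to be chosen. Write $\omega=(x,s_1,\dots,s_{l-1})$, let $S$ be a measurable set of such points, and put*
$$Z=\{\omega\in S,\ \chi(s_l)=1\}\subset P .$$
*Let $\xi\in V$ have increments $\delta_i$. Suppose that for $i>l$ the $n_i$ and $\delta_i$ do not depend on $n_l$, and depend on $s_l$ only through $\chi(s_l)$. Suppose also that*

(a) *$\delta_l=0$, and $\delta_i=0$ on $Z$ for all $i>l$;*

(b) *outside $Z$, $\delta_r$ is strictly increasing in $s_r$;*

(c) *for some $i>l$ we have $\delta_i=\delta^*\chi(s_i)$ with $\delta^*$ independent of $s_i$, and*
$$\mathbb E\big(|\delta^*|/|e\cdot n_i|\ \big|\ \omega\big)=\infty$$
*for almost every $\omega\in S$ and all unit vectors $e$, where $0/0=0$.*

*Then $n_l$ can be chosen so that $\xi$ has a certificate that is free a.e. on $Z$ and rigid a.e. outside $Z$.*

*Proof.* Let $V^0$ consist of the fields with zero increment at level $l$. This space does not depend on $n_l$. Let $v$ maximize $Q(\xi,\cdot)$ on the weakly compact set $K\cap V^0$, and put $\bar v=\mathbb E(v\mid\omega)$. By (a) and (5), we may delete the increments of $v$ on $Z$ after level $l$. Then $v=\bar v$ on $Z$.

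We claim that $S_0=\{\omega\in S:|\bar v|=1\}$ is null. Over $S_0$, strict convexity of the ball gives $v=\bar v$. With $i$ as in (c) and $0<\varepsilon<1$, put
$$\beta_\varepsilon=\min\Big\{\frac{\sqrt\varepsilon}2,\ \frac{\varepsilon}{4|\bar v\cdot n_i|}\Big\},\qquad
u=(1-\varepsilon)v+1_{S_0}\,\beta_\varepsilon\operatorname{sgn}(\delta^*)\,\chi(s_i)\,n_i .$$
Over $S_0$ we have $|u|^2\le1-\varepsilon+\varepsilon/2+\varepsilon/4$, so $u\in K\cap V^0$. Maximality of $v$ gives
$$\int_P1_{S_0}\,\alpha_i|\delta^*|\,\frac{\beta_\varepsilon}{\varepsilon}\le Q(\xi,v).$$
As $\varepsilon\downarrow0$, the quotient $\beta_\varepsilon/\varepsilon$ increases to $1/(4|\bar v\cdot n_i|)$. The claim follows from (c). Thus $|v|<1$ a.e. on $Z$.

We now choose $n_l$ so that $v$ is a maximizer on all of $K$. Extend $Q(\xi,\cdot)$ from $V^0\cap L^\infty$ to a functional $\mu$ on $L^\infty$ with $\|\mu\|=Q(\xi,v)$. Apply the Yosida–Hewitt theorem to $f\mapsto\mu(\chi(s_l)f)$, defined on bounded fields $f(\omega)$. We obtain a density $\rho(\omega)$ and sets $E_j$ of points $\omega$. Since $d\ge2$, there is a measurable unit vector $n_l\perp\rho$.

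Let $u\in K$. Averaging in $s_l$ over each half of $[0,1]$ preserves membership in $K$ and the value $Q(\xi,u)$. So we may assume that the increment of $u$ at level $l$ is $\beta(\omega)\chi(s_l)$. Replace $u$ by $\mathbb E(u\mid\omega)$ over $E_j$, and call the result $u_j\in K$. The term of $u_j$ at level $l$ is annihilated by $Q(\xi,\cdot)$ because $\delta_l=0$, and by $\mu$ because $n_l\perp\rho$. The rest of $u_j$ lies in $V^0\cap L^\infty$. Therefore
$$Q(\xi,u)=\lim_jQ(\xi,u_j)=\lim_j\mu(u_j)\le Q(\xi,v).$$

Lemma 4.2 now gives a certificate $(v,\lambda v)$, which is free on $Z$. Outside $Z$, condition (b) makes $\lambda v\cdot n_r$ strictly increasing in $s_r$, hence nonzero a.e. There the certificate is rigid. ∎

**Theorem 4.1.** *Let $z_0\in Y$, $N\ge0$ and $0<\eta,\varepsilon<1$. There are a laminate, a field $\xi_0\in V$ with $|\xi_0-\nabla z_0|\le\eta$, and fields $v_0,\dots,v_N\in K$ with these properties.*

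(i) *The Gram matrix of $\xi_0,v_0,\dots,v_N$ lies in $\mathcal G_N$. With its coefficients, put $\xi_{k+1}=\xi_0-\sum_{j\le k}c_{kj}v_j$. Then each $\xi_k$, $k\le N$, has a certificate $(v_k,\lambda_kv_k)$ that is rigid a.e.*

(ii) *For each ball $B\subset\Omega$ and all unit vectors $e_0,\dots,e_N$, the set where $x\in B$ and $|v_j-e_j|<\varepsilon$ for all $j\le N$ has positive measure.*

*Proof.* Put $\eta_0=\eta/(3N+6)$. To *draw* a random vector means to add a level with no increments and to generate the vector from its variable. We establish the following statement for $k=0,\dots,N+1$.

$(I_k)$ We have $|\xi_0-\nabla z_0|\le3(k+1)\eta_0$, and (i) holds up to index $k-1$. The field $\xi_k$ has a certificate $(v_k,\sigma_k)$ that is free on a set $Z_k$ and rigid on its complement, which has positive measure. For all $B$ and $e_j$, the set $Z_k\cap\{x\in B,\ |v_j-e_j|<\varepsilon\text{ for }j<k\}$ has positive measure.

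For $(I_0)$, start from $\xi_0=\nabla z_0$ and take $l=1$, $S=\Omega$. Where $\chi(s_1)=-1$, draw a uniformly distributed unit vector. Then add two levels with this normal, at which $\xi_0$ has increments $\eta_0\chi(s)$ and $\eta_0(s-\frac12)$ on that set. Lemma 4.3 applies because
$$\int_{|n|=1}\frac{dn}{|e\cdot n|}=\infty\qquad(d\ge2). \tag{7}$$

Assume $(I_k)$ with $k\le N$, and write $v=v_k$, $\sigma=\sigma_k$.

*Moves.* A move adds one level, with normal $n$, and changes the fields only on a specified set. There $\xi_0$ gains $\delta n$, $v$ gains $\beta n$, and $\sigma$ gains $\tau$, as in Lemma 4.1. For $j<k$ we keep $v_j$ and add $\alpha\delta/(v_j\cdot n)$ to $\lambda_j$, or nothing if $\delta=0$. All moves will be *small*, meaning that
$$|\delta|\le\eta_0,\qquad\alpha|\delta|\le\tfrac12\lambda_j|v_j\cdot n|\quad(j<k). \tag{8}$$
By (5), a move changes only the entry $Q(\xi_0,\xi_0)$ in the Gram matrix of $\xi_0,v_0,\dots,v_{k-1}$. So the earlier coefficients are unchanged, and each of $\xi_0,\dots,\xi_k$ gains $\delta n$. By Lemma 4.1 all the certificates persist, and by (8) those with $j<k$ stay rigid.

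*A bound for the next coefficient.* Taking $u=0$ in (6) gives $\gamma:=Q(\xi_k,v)\ge\int\sigma\cdot v>0$. Suppose that moves make $(v,\sigma)$ rigid a.e. and keep $|\xi_0-\nabla z_0|\le\eta$. The new value of $Q(\xi_k,v)$ is at least $\gamma$, since the old $v$ is still a competitor with value $\gamma$. Hence the new Gram matrix lies in a compact subset of $\mathcal G_k$ that is known in advance. So $0<c_{kk}\le T$ for a constant $T$ independent of the moves. We carry out the construction with a parameter $t\in(0,T]$ and identify $t$ with $c_{kk}$ afterwards.

*Two procedures that make $(v,\sigma)$ rigid.*

(P1) At a free point, draw a uniformly distributed normal and move with $\beta=\frac12(1-|v|)\chi$, $\delta=0$, $\tau=0$. Almost surely we now have $0<|v|<1$ and $v\cdot v_j\ne0$ for $j<k$. Move with $n=v/|v|$, letting $\beta=\pm1-|v|$ with probabilities $(1\pm|v|)/2$, and taking $\delta=c\beta$, $\tau=\alpha\delta n$. Here $c>0$ is a function of the earlier variables, small enough for (8). Afterwards $v=\pm n$, and $\sigma$ is a positive multiple of $v$.

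(P2) Suppose that $|v|^2=1-\kappa^2$, that $\sigma=\lambda v$ with $\lambda>0$, and that $n\perp v$. Move with $\beta=\kappa\chi$, $\tau=\lambda\beta n$ and $\delta=\lambda\beta/\alpha$.

*The construction.* Steps 1–5 act within $Z_k$.

1. Move radially, with $\delta=0$ and $\tau=0$, so that $v$ becomes $0$ with probability $(1-|v|)/2$ and $2v/(1+|v|)$ otherwise. Apply (P1) on the second branch, and continue on the first.

2. Draw a uniformly distributed orthonormal pair $(e,n)$. Almost surely $e\cdot v_j\ne0$ and $n\cdot v_j\ne0$ for $j<k$. This $n$, with $\alpha=An\cdot n$, is used in every application of (P2). Move with normal $e$ and
$$\beta=\sqrt{1-\kappa^2}\,\chi,\qquad\tau=\lambda_*\beta e,\qquad\delta=\lambda_*\beta/(Ae\cdot e).$$
Here $\lambda_*\in(0,\alpha T]$ and $\kappa\in(0,\varepsilon/4)$ are measurable functions, independent of $t$. We take them so small that (8) holds for this move, and afterwards for (P2) with any $\lambda\le2\alpha T$. Now $v=\pm\sqrt{1-\kappa^2}\,e$ and $\sigma=\lambda_*v$.

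3. Since $v\perp n$, a move with normal $n$ and $\beta=\delta=0$ may replace $\sigma$ by $\lambda v$ for any random $\lambda$ of mean $\lambda_*$. Put $\vartheta=\lambda_*/(2\alpha T)$. Take $\lambda=\alpha t$ with probability $\vartheta$, and call this branch $S$. Otherwise take
$$\lambda=\lambda':=\frac{\lambda_*-\vartheta\alpha t}{1-\vartheta}\in(0,2\alpha T]$$
and apply (P2).

4. Add a level $l$ with no increments, leaving its normal undetermined. On $Z_{k+1}:=S\cap\{\chi(s_l)=1\}$ apply (P2) with $\lambda=\alpha t$.

5. On $S\cap\{\chi(s_l)=-1\}$, split $\lambda=\alpha t$ as in step 3 into $0$ and $2\alpha t$ with equal probabilities. Apply (P1) on the first branch and (P2) on the second.

6. Now $(v,\sigma)=(v_k,\lambda_kv_k)$ is rigid a.e. Everywhere outside $Z_{k+1}$, draw a uniformly distributed normal and move with $\beta=0$ and $\delta=c(s-\frac12)$, $c>0$. In this move treat the index $k$ like the indices $j<k$, including in (8).

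*Choice of $t$.* The normals and the increments $\beta$ do not depend on $t$. Neither do the increments $\delta$ in step 2 and in (P1). In (5), procedure (P2) contributes $\alpha\delta\beta=\kappa^2\lambda$ to $Q(\xi_0,v_k)$. Averaged over the branches of steps 3–5, this contribution is
$$\kappa^2\Big[(1-\vartheta)\lambda'+\frac\vartheta2\,\alpha t+\frac\vartheta4\,2\alpha t\Big]=\kappa^2\lambda_* .$$
Step 6 contributes nothing. So every entry of the Gram matrix except $Q(\xi_0,\xi_0)$ is independent of $t$ and of $n_l$. The same is then true of the $c_{kj}$, and we set $t=c_{kk}\in(0,T]$.

*The next free set.* At the new levels, $\xi_{k+1}$ has increments $\delta-t\beta$. In step 4 we have $\delta=t\beta$, which gives condition (a) of Lemma 4.3. Step 6 gives (b). The first move of (P1) in step 5 gives (c), by (7). Choose $n_l$ by that lemma. The earlier certificates are unaffected, since nothing is incremented at level $l$.

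From almost every point of $Z_k$ we reach $Z_{k+1}$ with $|v_k-e_k|<\varepsilon$ with positive probability. Indeed, in step 2 it suffices that $|e-e_k|<\varepsilon/2$ and that the plus sign occur. Along each branch at most three moves have $\delta\ne0$. This proves $(I_{k+1})$, and $(I_{N+1})$ implies the theorem. ∎

We now return to functions on $\Omega$. Let $V^\perp$ be the orthogonal complement of $V$ in $L^2$. Convergence of distributions will mean weak convergence together with convergence of first absolute moments. This convergence is metrizable.

**Lemma 4.4.** *Let $u=(u_i)$ and $w=(w_i)$ be finite families in $V\cap L^\infty$ and $V^\perp$, respectively. Let $f$ be a measurable map from $P$ to a compact set $\Lambda$ in a Euclidean space. Then there are $h_i^\nu\in C_c^\infty(\Omega)$ with $\|h_i^\nu\|\le\|u_i\|_{L^\infty}$, divergence-free $w_i^\nu\in L^2(\Omega;\mathbb R^d)$, and $f^\nu:\Omega\to\Lambda$, such that the distribution of $(x,\nabla h^\nu,w^\nu,f^\nu)$ converges to that of $(x,u,w,f)$.*

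*Proof.* We use induction on the number of levels. With no levels, $u_i=\nabla h_i$ with $h_i\in X$, and it suffices to mollify $\operatorname{sgn}(h_i)(|h_i|-1/\nu)_+$.

Otherwise let $s$ be the last variable and $\omega$ the others. Write
$$u_i=\bar u_i(\omega)+\beta_i(\omega,s)n(\omega),\qquad w_i=\bar w_i(\omega)+\tau_i(\omega,s),$$
where $\beta_i$ and $\tau_i$ have mean zero in $s$. Then $\tau_i\perp n$, and $\bar w_i$ lies in the space $V^\perp$ of the shorter laminate.

Given $\varepsilon>0$, choose finitely many disjoint sets $E_j$ of points $\omega$, omitting measure less than $\varepsilon$, on each of which the data oscillate by less than $\varepsilon$. The data are $\bar u$, $n$ and the $L^2(0,1)$-valued maps $\beta,\tau,f$. Pick $\omega_j\in E_j$ outside the exceptional null sets. Freeze $n,\beta,\tau,f$ on $E_j$ at their values at $\omega_j$. On the omitted set take zero increments and constant $f$. The resulting change of $(u,w,f)$ tends to zero in $L^1$ with $\varepsilon$.

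Apply the induction hypothesis to $\bar u$, $\bar w$ and the label $j$. We obtain $\bar h^\nu$, $\bar w^\nu$ and sets $E_j^\nu\subset\Omega$. For large $\nu$, all but an arbitrarily small part of $E_j^\nu$ lies in the open set where $|\nabla\bar h^\nu-\bar u(\omega_j)|<2\varepsilon$. Take smooth functions $0\le\zeta_j\le1$, with disjoint compact supports in these open sets, that approximate the indicators of the $E_j^\nu$ in measure.

Extend functions of $s$ periodically, and let $B_{ij}$ be a periodic primitive of $\beta_i(\omega_j,\cdot)$. With the phases $\phi_j(x)=Jx\cdot n(\omega_j)$, form
$$\bar h_i^\nu+J^{-1}\sum_j\zeta_jB_{ij}(\phi_j),\qquad\bar w_i^\nu+\sum_j\zeta_j\tau_i(\omega_j,\phi_j),$$
and use $f(\omega_j,\phi_j)$ on $E_j^\nu$. By the Riemann–Lebesgue lemma, as $J\to\infty$ each phase becomes uniformly distributed modulo one and independent of $x$. So the required distribution is approximated arbitrarily well.

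By convexity, the gradient of the first function has length at most $\|u_i\|_{L^\infty}+2\varepsilon+O(1/J)$. The divergence of the second is $\sum_j\nabla\zeta_j\cdot\tau_i(\omega_j,\phi_j)$. It tends to zero weakly in $L^2$, hence strongly in $H^*$, and can be removed by a correction that tends to zero in $L^2$. Mollify the first function and multiply it by a constant close to one. A diagonal choice completes the proof. ∎

**Theorem 4.2.** *With the data of Theorem 4.1, there are $\psi^\nu,h_0^\nu,\dots,h_N^\nu\in C_c^\infty(\Omega)$, with $\|\psi^\nu\|\le\eta$ and $\|h_k^\nu\|\le1$, such that:*

(i) *The distribution of $(x,\nabla h_0^\nu,\dots,\nabla h_N^\nu)$ converges to that of $(x,v_0,\dots,v_N)$.*

(ii) *If $z_0^\nu\in X$ and $z_0^\nu-z_0-\psi^\nu\to0$ in $H$, then for any runs with initial errors $z_0^\nu$ and each $k\le N$, we have $\gamma_k^\nu>0$ for large $\nu$ and $\varphi_k^\nu-h_k^\nu\to0$ in $H$.*

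*Proof.* Since $|v_k|=1$, replacing $\lambda_k$ by $\min(\lambda_k,1)$ preserves the certificate. Choose $g_k\in L^2(\Omega;\mathbb R^d)$ to represent the term $R$, so that $Q(\xi_k,u)=\int_P(A\xi_k+g_k)\cdot u$ on $V$.

The annihilator of $V^\perp\subset L^1$ is $V\cap L^\infty$. By duality, the maximum in (6) is the $L^1$ distance from $A\xi_k+g_k-\lambda_kv_k$ to $V^\perp$. Hence there is $w_k\in V^\perp$ for which
$$\int_P(|\rho_k|-\rho_k\cdot v_k),\qquad\text{where }\rho_k=A\xi_k+g_k-\lambda_kv_k-w_k,$$
is as small as we please. The integrand is Lipschitz in $\rho_k$, so $g_k$ may be approximated by continuous fields in passing to limits.

Apply Lemma 4.4 to $\xi_0-\nabla z_0$, the $v_k$, the $w_k$ and the $\lambda_k$, and take a diagonal sequence. We obtain $\psi^\nu$, $h_k^\nu$, $\lambda_k^\nu\in[0,1]$ and divergence-free $w_k^\nu$, and the joint distribution of $(x,\nabla\psi^\nu,\nabla h^\nu,\lambda^\nu)$ converges. Using the coefficients of Theorem 4.1, put
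$$\hat z_k^\nu=z_0+\psi^\nu-\sum_{j<k}c_{k-1,j}h_j^\nu,\qquad\rho_k^\nu=A\nabla\hat z_k^\nu+g_k-\lambda_k^\nu\nabla h_k^\nu-w_k^\nu .$$
The diagonal sequence is chosen so that
$$\int_\Omega(|\rho_k^\nu|-\rho_k^\nu\cdot\nabla h_k^\nu)\to0. \tag{9}$$
The gradients of $\psi^\nu$ and $h_k^\nu$ converge weakly to the conditional means, given $x$, of the corresponding fields. Since $R$ is compact, all Gram entries converge to their values on the laminate.

Suppose that (ii) is known for the indices below $k$. Continuity of the coefficients gives $z_k^\nu-\hat z_k^\nu\to0$ in $H$. Hence
$$\gamma_k^\nu\ge Q(z_k^\nu,h_k^\nu)\to Q(\xi_k,v_k)>0 .$$
Omitting the indices $k$ and $\nu$, maximality of $\varphi$ gives
$$0\le Q(z,\varphi-h)=\int\rho\cdot\nabla(\varphi-h)+\int\lambda\nabla h\cdot\nabla(\varphi-h)+o(1).$$
The first integral is at most the quantity in (9). The second is at most
$$\tfrac12\int\lambda(1-|\nabla h|^2)-\tfrac12\int\lambda|\nabla(\varphi-h)|^2,$$
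and its first term tends to zero. So $\int\lambda_k^\nu|\nabla(\varphi_k^\nu-h_k^\nu)|^2\to0$. The limiting distribution of $\lambda_k^\nu$ has no mass at zero, and the gradients are bounded. Therefore $\varphi_k^\nu-h_k^\nu\to0$ in $H$. ∎

## 5. Convergence and divergence of the algorithms

First let $d=1$. Write $\mathrm dF(y)h=\int gh'$, and let $c$ be a median of $g$. The steepest directions are those $\varphi$ in the unit ball with $\varphi'=\operatorname{sgn}(g-c)$ wherever $g\ne c$. On the set where $g=c$, ties can always be broken so that $|\varphi'|=1$ a.e.

**Theorem 5.1.** *Let $d=1$, and let $F$ satisfy the assumptions of Section 3. Use a damped algorithm, with steepest directions satisfying $|\varphi_k'|=1$ a.e. There are $\rho_1,C>0$ such that if $\|z_0\|\le\rho_1$, then the algorithm is well defined, and it either stops at $y^*$ or converges to $y^*$ in $X$. Moreover,*
$$\|z_k\|\le C\|z_0\|,\qquad F(y_k)-F(y^*)\le\frac{C\|z_0\|^2}{k+1}.$$

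*Proof.* Put $\Delta_k=F(y_k)-F(y^*)$. Constants may depend on $L,y^*,\Omega$ and $\theta$. Suppose that $\|z_k\|$ is below a sufficiently small fixed bound. By (4), $\Delta_k$ is comparable to $|z_k|_H^2$, and $\gamma_k\le C\sqrt{\Delta_k}$.

By (2), $1-D\le|q_k'|\le2$. So $t\mapsto F(y_k-tq_k)$ has derivative $-\gamma_k$ at $0$, and its second derivative lies between two positive constants on $[0,\rho_0/4]$. It follows that $t_k$ exists, and
$$\gamma_k/C\le t_k\le C\gamma_k,\qquad\Delta_k-\Delta_{k+1}\ge\gamma_k^2/C. \tag{10}$$

Since $\mathrm dF(y^*)=0$, we may take $g=[L_\xi]-\int^x[L_y]$, where brackets denote the difference of the values at $y_k$ and $y^*$. Thus $g=\alpha z_k'+g_1$ with $m\le\alpha\le C$ and $|g_1|\le C|z_k|_H$. Also $|c|\le2\|g\|_{L^1}/|\Omega|\le C|z_k|_H$. Hence $\varphi_k'$ and $q_k'$ have the sign of $z_k'$ wherever $|z_k'|>C\sqrt{\Delta_k}$. Together with (10), this gives
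$$\|z_{k+1}\|\le\max\big\{\|z_k\|-(1-D)t_k,\ C_1\sqrt{\Delta_k}\big\}. \tag{11}$$
As $\Delta_k$ decreases, induction gives $\|z_k\|\le C\|z_0\|$. So the required smallness persists if $\rho_1$ is small.

By convexity, $\Delta_k\le\gamma_k\|z_k\|$. Hence $\Delta_k-\Delta_{k+1}\ge\Delta_k^2/(C\|z_0\|^2)$, which gives the stated rate. Also, $\gamma_k=0$ only if $z_k=0$.

Suppose that the run is infinite. If the second term in (11) is the maximum at index $k$, then $\|z_i\|\le C_1\sqrt{\Delta_k}$ for all $i>k$. If this happens infinitely often, then $\|z_i\|\to0$. Otherwise (11) gives $\sum t_k<\infty$. Then $z_k$ converges in $X$, and its limit is $0$ because $\Delta_k\to0$. ∎

**Theorem 5.2.** *Let $d\ge2$, let $F$ be quadratic, and fix a Gram algorithm. There is a residual set $\mathcal R\subset Y$ such that the following hold for every $z_0\in\mathcal R$.*

(i) *The algorithm never stops, each $\varphi_k$ is unique, and $|\nabla\varphi_k|=1$ a.e.*

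(ii) *For each $N$, each ball $B\subset\Omega$, all unit vectors $e_0,\dots,e_N$ and each $\varepsilon>0$, the set*
$$\{x\in B:|\nabla\varphi_j(x)-e_j|<\varepsilon\text{ for all }j\le N\}$$
*has positive measure.*

(iii) *Identity (1) holds. In particular,*
$$\|z_{k+1}\|=\|z_0\|+\sum_{j\le k}|c_{kj}|>\|z_0\|>0 .$$

*Proof.* Fix $N,B,e_j$ and $\varepsilon<1$. Let $U$ be the set of $z_0\in Y$ with the following properties:

- every run has $\gamma_0,\dots,\gamma_N>0$ and satisfies (ii) for these data;
- every run has $\int(1-|\nabla\varphi_j|^2)<\varepsilon$ for $j\le N$;
- for $j\le N$, the directions $\varphi_j$ of any two runs differ by less than $\varepsilon$ in $H$.

Given any $z_0\in Y$ and $0<\eta<1$, take $\psi^\nu$ from Theorem 4.2. We claim that $z_0+\psi^\nu$ is an interior point of $U$ for large $\nu$. Otherwise, along a subsequence, there are $z_0^\nu\in Y\setminus U$ with $\|z_0^\nu-z_0-\psi^\nu\|\to0$. By Theorem 4.2, any runs from these points satisfy $\varphi_j^\nu-h_j^\nu\to0$ in $H$. So the distribution of $(x,\nabla\varphi^\nu)$ converges to that of $(x,v)$. The condition in (ii) defines an open set, which has positive limiting mass by Theorem 4.1. Also $|v_j|=1$. Thus all three properties hold for large $\nu$, a contradiction.

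Hence $U$ has dense interior. Let $\mathcal R$ be the intersection of these interiors over all $N$, rational $\varepsilon$, rational balls, and $e_j$ in a countable dense subset of the sphere. This gives (i) and (ii).

For (iii), choose a ball $B$ and a unit vector $e$ with $\nabla z_0\cdot e>\|z_0\|-\varepsilon$ on $B$. Apply (ii) with $e_j=\pm e$ according to the sign of $t_j$. The left side of (1) is then at least $\|z_0\|-\varepsilon+(1-\varepsilon)\sum|t_j|$. Let $\varepsilon\to0$. The opposite inequality is the triangle inequality. ∎

**Remark.** Identity (1) also holds generically for $y_{k+1}=y_k-t_k\varphi_k$ when $t_k$, or $t_k/\gamma_k$, is selected in any manner from a fixed countable set of positive numbers. This includes Armijo backtracking. There are countably many finite sequences of selections, and each is the beginning of a Gram algorithm.

**Corollary 5.1.** *Under the assumptions of Theorem 5.2, let $z_0\in\mathcal R$. For the Fletcher–Reeves algorithm and for every damped algorithm, including steepest descent, $\|y_k-y^*\|\to\infty$. For the damped algorithms, nevertheless, $F(y_k)\to F(y^*)$.*

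*Proof.* For a damped algorithm, (1) and (2) give
$$\|z_k\|\ge\|z_0\|+(1-D)\sum_{j<k}t_j .$$
Since $1-D\le|\nabla q_k|\le2$, the estimates (10) hold. If $\sum t_j$ were finite, then $z_k$ would converge in $X$ and $\gamma_k\to0$. The limit would be $0$, contrary to the last display. So $\|z_k\|\to\infty$.

For the values of $F$ we follow Jones [10]. By (10), $\sum\gamma_k^2<\infty$. Hence $\|z_k\|=O(\sqrt k)$ and $\liminf\sqrt k\,\gamma_k=0$. The decreasing sequence $Q(z_k,z_k)\le\gamma_k\|z_k\|$ therefore tends to zero.

For Fletcher–Reeves, $p_k=-\gamma_k^2\sum_{j\le k}\varphi_j/\gamma_j$. All coefficients have the same sign, so (1) gives $\|z_k\|=\|z_0\|+\sum_{j<k}\|z_{j+1}-z_j\|$. If this is bounded, then $z_k$ has a nonzero limit in $X$, and $\gamma_k$ has a positive limit. The relation $Q(z_k,p_k)=-\gamma_k^2$ then gives
$$1=\sum_{j\le k}\frac{Q(z_k,\varphi_j)}{\gamma_j}\ge\sum_{j\le k}\big(1-C\|z_k-z_j\|\big)\longrightarrow\infty,$$
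which is impossible. ∎

These runs persist under perturbation of the problem, for the following reason.

**Lemma 5.1.** *Let $\ell\in H^*$ have a unique maximizer $\varphi$ on the unit ball of $X$, with $|\nabla\varphi|=1$ a.e. If $\|\varphi^\nu\|\le1$ and $\ell(\varphi^\nu)\to\ell(\varphi)$, then $\varphi^\nu\to\varphi$ in $H$.*

*Proof.* Every weak cluster point is $\varphi$, and $|\varphi^\nu|_H\le|\varphi|_H$. ∎

**Corollary 5.2.** *Let $d\ge2$, and let $F$ satisfy the assumptions of Section 3, without necessarily being quadratic. Use the Fletcher–Reeves algorithm or a damped algorithm. For a residual set of $z_0\in Y$, any runs $y_k^\varepsilon$ from $y^*+\varepsilon z_0$ satisfy*
$$\sup_k\frac{\|y_k^\varepsilon-y^*\|}{\|y_0^\varepsilon-y^*\|}\longrightarrow\infty\qquad(\varepsilon\downarrow0),$$
*the supremum being over the iterates that are defined.*

*Proof.* Take the set $\mathcal R$ and the iterates $z_k$ belonging to the quadratic functional $\frac12Q$. The points $z_k^\varepsilon=(y_k^\varepsilon-y^*)/\varepsilon$ form a run for
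$$F_\varepsilon(z)=\varepsilon^{-2}\big(F(y^*+\varepsilon z)-F(y^*)\big).$$
The forms $\mathrm d^2F_\varepsilon(z)$ tend to $Q$ on $H$, uniformly for $z$ in bounded subsets of $X$.

By induction, each iterate and each search direction stays bounded in $X$ and converges in $H$ to its quadratic counterpart. Indeed, convergence of the iterate gives convergence of the first variation in $H^*$. Lemma 5.1 gives convergence of the steepest direction, and hence of $b_{k-1}$ and $p_k$. The line search function converges in $C^2$ on compact intervals to a strictly convex parabola with a positive minimizer, so $a_k$ converges.

Lower semicontinuity now gives $\liminf_{\varepsilon\downarrow0}\|z_k^\varepsilon\|\ge\|z_k\|$ for each $k$. Apply Corollary 5.1. ∎

## 6. Consequences for numerical computations

The example in [15] is the arc length $\int_{-1}^1\sqrt{1+y'^2}\,dx$ with zero end values. Here $y^*=0$ and $Q(h,h)=\int h'^2$, so Theorem 5.1 proves local convergence of the damped algorithms with directions of unit slope. The corresponding problem in two variables is the area integral, whose second variation at $0$ is the Dirichlet integral. Corollary 5.2 applies to the area integral, and Theorem 5.2 to the Dirichlet integral.

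Discretization does not remove the growth. Let $X_\nu\subset X$ be finite dimensional subspaces such that the distance in $X$ from each $h\in C_c^\infty(\Omega)$ to $X_\nu$ tends to zero. Piecewise linear elements on shape-regular meshes of a polyhedron, with mesh size tending to zero, have this property.

**Corollary 6.1.** *Let $d\ge2$, let $F$ be quadratic, and use the Fletcher–Reeves algorithm or a damped algorithm, with steepest directions computed in $X_\nu$. If the initial errors $z_0^\nu\in X$ converge in $H$ to some $z_0\in\mathcal R$, then $\sup_k\|z_k^\nu\|\to\infty$ as $\nu\to\infty$.*

*Proof.* Every element of the unit ball of $X$ is a limit in $H$ of elements of the unit balls of the $X_\nu$. By induction, using Lemma 5.1 and continuity of the coefficients, $z_k^\nu\to z_k$ in $H$ for each $k$. Hence $\liminf_\nu\|z_k^\nu\|\ge\|z_k\|$, and Corollary 5.1 applies. ∎

Thus, even for Laplace's equation in a square, the Lipschitz constants of these iterates generically admit no bound independent of the mesh.
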